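\documentclass[draftcls,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bW}{\boldsymbol{\mathcal{W}}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{\LARGE\textbf{Multi-Server Private Linear Transformation with Joint Privacy: Short Proofs of the Upper Bound and the One-Combination Capacity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns Private Linear Transformation (PLT) with $N$ non-colluding servers that hold the same $K$ independent messages over $\F_q$. A user wants $L$ linear combinations of $D$ of the messages, given by a uniformly random Maximum Distance Separable (MDS) matrix, and must hide the set of these $D$ messages from each server. Kazemi and Sprintson bounded the capacity from above for all $L$, and showed that it equals $(1+1/N+\dots+1/N^{K-D})^{-1}$ when $L=1$ and $q\ge K$. Their proofs invoke capacity theorems for retrieval with private side information and the private computation scheme of Sun and Jafar. We give short, self-contained proofs of both results. The upper bound is one entropy recursion. In the protocol for $L=1$ and $q\ge K$, decoding is the product rule for contraction in an exterior algebra, and the rate is a binomial sum. The index assignment, sign assignment and redundancy removal of the earlier scheme are not needed, and the message length drops from $N^{\binom KD}$ to $N^{K-D+1}$.
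\end{abstract}

\section{Introduction}

\subsection{Motivation}

The subject of this work is the Private Linear Transformation (PLT) problem with joint privacy~\cite{HES,KS}. A database of $K$ messages is replicated on $N$ servers. A user needs $L$ linear combinations of $D$ messages, and wants to download as little as possible without letting any one server learn which $D$ messages these are. The case $L=D$ is multi-message Private Information Retrieval (PIR), and the case $L=1$ is known as Private Linear Computation.

For $L=1$ and a field with at least $K$ elements, the capacity is the reciprocal of a geometric sum~\cite{KS,EH}. The known protocols that attain it call an intricate general-purpose scheme as a subroutine, and most of the proof lies in the analysis of that scheme. Our aim is a proof that can be checked in full without any such subroutine.

\subsection{Previous and Related Work}

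Sun and Jafar determined the capacity of PIR in~\cite{SJ-PIR}. In~\cite{SJ-PC} they showed that the same rate is achievable for Private Computation (PC), where the user wants one of $M$ given linear combinations of the messages. Their scheme starts from a PIR scheme for $M$ messages of length $N^M$. It assigns symbol indices along a query tree, and then assigns signs so that some of the requested symbols become redundant. One has to prove both that enough symbols are redundant and that the indices and signs do not reveal the demand. The extensions to coded storage~\cite{OLRK} and to several demands~\cite{GWJSJC} also use sign assignment and redundancy removal. The simpler scheme of Mirmohseni and Maddah-Ali~\cite{MM} is optimal for two servers and binary coefficients, but its generalization does not reach capacity in general.

Single-server PLT with joint privacy was studied by Heidarzadeh, Esmati and Sprintson~\cite{HES}. The closest work to ours is that of Kazemi and Sprintson~\cite{KS}, whose two theorems we reprove. Esmati and Heidarzadeh~\cite{EH} obtained the capacity for $L=1$ at the same time. Both papers get the converse by a reduction from PIR with private side information~\cite{CWJ,SSM}. For achievability, both compress the database with a Generalized Reed--Solomon (GRS) code, as in~\cite{HKS}, and then run the scheme of~\cite{SJ-PC} with $M=\binom KD$.

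Exterior algebra has been used before in neighboring problems. Duursma, Li and Wang~\cite{DLW} used it, along with homotopy identities, to remove index bookkeeping from regenerating codes. Sun, Tao, Xu and Zhang~\cite{STXZ} used it to build query spaces for coded PIR with colluding servers.

\subsection{Main Contributions}

The main contribution is a direct capacity-achieving protocol for $L=1$ and $q\ge K$. Every server applies the same answering rule, a sum of wedge products, after a change of basis supplied by the user. The changes of basis are correlated through the demand, but each is uniformly distributed. The wedge products are taken in a space of dimension $K-D+1$, so the $\binom KD$ candidate combinations are never listed and no redundant symbols arise. We also prove the upper bound for all $L$ directly from the definitions.

Several ingredients are borrowed. The GRS step is that of~\cite{HKS,KS}. Our answers are modeled on the alternating sums and the $(N-1)$-ary tree of~\cite{SJ-PC}. Subtracting one reference answer from the other $N-1$ is a familiar device~\cite{SRR,MM,TSC}, as is precoding with a random invertible matrix~\cite{SJ-TPIR}. The converse follows the usual PIR recursion~\cite{SJ-PIR,BU,CWJ,SSM}. What is new, to our knowledge, is that the demand is placed in a unipotent change of basis built from a contraction, so that one identity replaces the analysis of~\cite{SJ-PC}.

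\section{Problem Formulation}

\subsection{Basic Notation}

Bold symbols are random variables. We write $[j]=\{1,\dots,j\}$, with $[0]=\emptyset$, and $\Phi(x,m)=(1+x+\dots+x^{m-1})^{-1}$. Fix a finite field $\F_q$ and integers $N\ge1$ and $1\le L\le D\le K$. An $L\times D$ matrix is MDS if any $L$ of its columns are linearly independent. We assume that such a matrix exists over $\F_q$. For $L=1$, the MDS matrices are the vectors with all entries in $\F_q^\times=\F_q\setminus\{0\}$.

\subsection{Setup and Assumptions}

The model is that of~\cite{KS}. Each of the $N$ servers holds $\mbf X=(\mbf X_1,\dots,\mbf X_K)$, where the messages are independent and uniform on $\F_q^S$. Each message thus has entropy $B=S\log_2q$. For $\mathcal R\subseteq[K]$, the matrix with rows $\mbf X_j$, $j\in\mathcal R$, is written $\mbf X_{\mathcal R}$. The user's \emph{demand} is $\mbf Z=\mbf V\mbf X_{\bW}$, where $\bW$ is a uniform $D$-subset of $[K]$ and $\mbf V$ is a uniform $L\times D$ MDS matrix. The variables $\bW$, $\mbf V$ and $\mbf X$ are independent.

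\subsection{Privacy and Recoverability Conditions}

The user forms queries $\mbf Q=(\mbf Q_1,\dots,\mbf Q_N)$ from $\bW$, $\mbf V$ and private randomness, so that $(\bW,\mbf V,\mbf Q)$ is independent of $\mbf X$. Server $n$ sees only its own query $\mbf Q_n$ and returns an answer $\mbf A_n$, which is a function of $(\mbf Q_n,\mbf X)$. Let $\mbf A=(\mbf A_1,\dots,\mbf A_N)$.

\emph{\textbf{Recoverability Condition}}: $H(\mbf Z\mid\mbf A,\mbf Q,\bW,\mbf V)=0$.

\emph{\textbf{Privacy Condition}}: $I(\bW;\mbf Q_n,\mbf A_n,\mbf X)=0$ for each $n\in[N]$. Under the assumptions above, this says exactly that each $\mbf Q_n$ is independent of $\bW$.

\subsection{Problem Statement}

A \emph{PLT protocol} is a choice of message length $S$, queries and answers that meets both conditions. Its \emph{rate} is $LB/\sum_{n=1}^NH(\mbf A_n)$. The \emph{capacity} $C^{PLT}(N,K,L,D)$ is the supremum of the rates of PLT protocols over the given field.

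\section{Main Results}

The following are Theorems~1 and~2 of~\cite{KS}. We prove them in Sections~\ref{sec:converse} and~\ref{sec:capacity}.

\begin{theorem}\label{thm:bound}
Let $\theta=(K-D+L)/L$. Then
\begin{equation}\label{eq:bound}
C^{PLT}(N,K,L,D)\le\Bigg(\sum_{i=0}^{\lfloor\theta\rfloor-1}\frac1{N^i}+\frac{\theta-\lfloor\theta\rfloor}{N^{\lfloor\theta\rfloor}}\Bigg)^{-1}.
\end{equation}
\end{theorem}

\begin{remark}
Formula~\eqref{eq:bound} covers both cases of~\cite[Theorem~1]{KS}. If $K-D\le L$, then $1\le\theta\le2$ and the right side is $(1+\frac{K-D}{LN})^{-1}$, which is case~(i). Summing the geometric series gives case~(ii). If $L$ divides $K-D$, the right side is $\Phi(1/N,\theta)$.
\end{remark}

\begin{theorem}\label{thm:capacity}
For all $N\ge1$, $1\le D\le K$ and $q\ge K$,
\[
C^{PLT}(N,K,1,D)=\Big(1+\frac1N+\dots+\frac1{N^{K-D}}\Big)^{-1}=\Phi\Big(\frac1N,K-D+1\Big).
\]
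The capacity is attained whenever $S$ is a multiple of $N^{K-D+1}$.
\end{theorem}

\begin{remark}
The protocols of~\cite{KS,EH} use $S=N^{\binom KD}$. This length is covered by Theorem~\ref{thm:capacity}, because $\binom KD\ge K-D+1$.
\end{remark}

\begin{remark}
In~\cite{KS}, the hypothesis $q\ge K$ appears in the protocol rather than in the statement of the theorem. Some hypothesis on $q$ is necessary. Take $q=2$, $N=1$, $K=4$ and $D=3$, so that $V=(1,1,1)$. By privacy, every possible query can occur with each of the four index sets. The answer must therefore determine all four sums of three messages. These sums are linearly independent over $\F_2$, so the rate is at most $1/4$, whereas the formula gives $1/2$.
\end{remark}

\section{Proof of Theorem~\ref{thm:bound}}\label{sec:converse}

\subsection{Converse proof}

Take any PLT protocol, and for $0\le j\le K$ put
\[
t_j=\sum_{n=1}^NH(\mbf A_n\mid\mbf Q_n,\mbf X_{[j]}).
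\]
For all $n$ and $j$ and every $D$-subset $\W$,
\begin{equation}\label{eq:switch}
H(\mbf A_n\mid\mbf Q_n,\mbf X_{[j]})=H(\mbf A_n\mid\mbf Q,\mbf V,\mbf X_{[j]},\bW=\W).
\end{equation}
Indeed, $\mbf X$ is independent of $(\bW,\mbf V,\mbf Q)$. Once this triple is fixed, the entropy of $\mbf A_n$ given $\mbf X_{[j]}$ therefore depends only on the value of $\mbf Q_n$. By privacy, both sides of~\eqref{eq:switch} average this quantity over the same distribution of $\mbf Q_n$.

Let $D-L\le j<K$ and $k=\min(j+L,K)$. Since $k\ge D$, we may choose $\W=\{k-D+1,\dots,k\}$. Then $\W\setminus[j]=\{j+1,\dots,k\}$ has at most $L$ elements, so the corresponding columns of $\mbf V$ are linearly independent. Hence, on the event $\bW=\W$, a user who recovers $\mbf Z$ and knows $\mbf X_{[j]}$ can solve for $\mbf X_{j+1},\dots,\mbf X_k$. It follows that
\begin{align*}
t_j&\ge H(\mbf A\mid\mbf Q,\mbf V,\mbf X_{[j]},\bW=\W)\\
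&=(k-j)B+H(\mbf A\mid\mbf Q,\mbf V,\mbf X_{[k]},\bW=\W)\\
&\ge(k-j)B+t_k/N.
\end{align*}
The first line uses~\eqref{eq:switch} and subadditivity. The second adjoins the recovered messages to $\mbf A$ and applies the chain rule. The third uses~\eqref{eq:switch} and the fact that a joint entropy is at least the average of the individual entropies.

Iterate from $j=D-L$, where $K-j=\theta L$. There are $\lfloor\theta\rfloor$ steps of size $L$ and, if $\theta$ is not an integer, a last step of size $(\theta-\lfloor\theta\rfloor)L$. Thus
\[
\sum_{n=1}^NH(\mbf A_n)\ge t_{D-L}\ge LB\Bigg(\sum_{i=0}^{\lfloor\theta\rfloor-1}\frac1{N^i}+\frac{\theta-\lfloor\theta\rfloor}{N^{\lfloor\theta\rfloor}}\Bigg),
\]
which proves~\eqref{eq:bound}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:capacity}}\label{sec:capacity}

Put $r=K-D+1$. Theorem~\ref{thm:bound} with $L=1$ gives $C^{PLT}(N,K,1,D)\le\Phi(1/N,r)$. It remains to attain this rate with $S=N^r$. For a multiple of $N^r$, the same queries are then applied to each block of $N^r$ symbols.

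\subsection{Achievability proof}

Let $\Lambda^k$ be the $k$th exterior power of $\F_q^r$. It has dimension $\binom rk$; in particular $\Lambda^0=\F_q$, $\Lambda^1=\F_q^r$ and $\Lambda^{r+1}=0$. \emph{Contraction} by a linear functional $\varphi$ on $\F_q^r$ is the linear map $\iota:\Lambda^k\to\Lambda^{k-1}$ given by
\[
\iota(x_1\wedge\dots\wedge x_k)=\sum_{i=1}^k(-1)^{i-1}\varphi(x_i)\,x_1\wedge\dots\wedge\widehat{x_i}\wedge\dots\wedge x_k,
\]
where the hat marks an omitted factor, and $\iota=0$ on $\Lambda^0$. It is well defined over any field, because the right side is multilinear and alternating. Separating the first term of the sum gives the product rule
\begin{equation}\label{eq:product}
\iota(c\wedge y)+c\wedge\iota y=\varphi(c)\,y\qquad(c\in\F_q^r,\ y\in\Lambda^k,\ 0\le k\le r).
\end{equation}
The right side of~\eqref{eq:product} will produce the demand. The user will get the first term on the left from server $N$, and the second from the difference between two servers' answers.

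By a \emph{word} we mean a string $u$ over the alphabet $[N-1]$ of length $|u|\le r$. The empty word is $\varepsilon$, and $un$ is $u$ followed by the letter $n$. (For $N=1$ the only word is $\varepsilon$.) Define
\[
E=\bigoplus_u\Lambda^{|u|},\qquad\dim E=\sum_{k=0}^r(N-1)^k\binom rk=N^r=S.
\]
Thus an element $y\in E$ has one component $y_u\in\Lambda^{|u|}$ for each word $u$.

\textbf{Contraction protocol:} Distinct elements $\omega_1,\dots,\omega_K\in\F_q$ are fixed in advance, which is possible because $q\ge K$. Write the demand as $Z=\sum_{j\in\W}v_jX_j$.

\textit{\textbf{Step 1:}} The user expands $p(x)=\prod_{j\notin\W}(x-\omega_j)=\sum_{i=0}^{r-1}p_ix^i$ and sets $\alpha_j=v_j/p(\omega_j)$ for $j\in\W$. The $\alpha_j$ with $j\notin\W$ are drawn independently and uniformly from $\F_q^\times$. Put
\[
c_j=\alpha_j(1,\omega_j,\dots,\omega_j^{r-1})\in\F_q^r\qquad(j\in[K]).
\]
Let $\varphi$ be the dot product with $(p_0,\dots,p_{r-1})$. Then $\varphi(c_j)=\alpha_jp(\omega_j)$ equals $v_j$ for $j\in\W$ and $0$ otherwise, so
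\begin{equation}\label{eq:demand}
Z=\sum_{j=1}^K\varphi(c_j)X_j.
\end{equation}

\textit{\textbf{Step 2:}} Let $\iota$ be contraction by $\varphi$. For $n\in[N-1]$, define a linear map $T_n:E\to E$ by
\[
(T_ny)_u=\iota\,y_{un}\quad\text{if }|u|<r,\qquad(T_ny)_u=0\quad\text{if }|u|=r.
\]
The user draws a linear isomorphism $G:\F_q^S\to E$ uniformly and independently of everything else, and sets
\[
G_N=G,\qquad G_n=(\id+T_n)G\quad(n\in[N-1]).
\]
The query to server $n$ is $Q_n=(c_1,\dots,c_K,G_n)$.

\textit{\textbf{Step 3:}} For each word $u$, server $n$ returns
\[
A_{n,u}=\sum_{j=1}^Kc_j\wedge(G_nX_j)_u\ \in\ \Lambda^{|u|+1}.
\]
For $|u|=r$ this is zero, and nothing is sent.

\textit{\textbf{Step 4:}} The user computes the components of $GZ$ as
\begin{equation}\label{eq:decode}
(GZ)_\varepsilon=\iota A_{N,\varepsilon},\qquad(GZ)_{un}=\iota A_{N,un}+A_{n,u}-A_{N,u}\quad(|u|<r,\ n\in[N-1]),
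\end{equation}
and applies $G^{-1}$.

\begin{example}
We use the instance of~\cite[Example~1]{KS}: $N=2$, $K=4$, $D=3$, $q=5$ and $Z=2X_1+X_2+X_3$, with $\omega_j=j-1$ and $\alpha_4=2$. Here $r=2$, $S=4$ and $p(x)=2+x$, and the vectors $c_j$ are $(1,0),(2,2),(4,3),(2,1)$. With $e_1,e_2$ the standard basis of $\F_5^2$, the space $E$ has basis $1,e_1,e_2,e_1\wedge e_2$. In this basis,
\[
(\id+T_1)(y_0,y_1,y_2,y_3)=(y_0+2y_1+y_2,\ y_1-y_3,\ y_2+2y_3,\ y_3).
\]
Let $a=G(X_1+2X_2+4X_3+2X_4)$ and $b=G(2X_2+3X_3+X_4)$, so that $GZ=2a+b$. Table~\ref{tab:example} lists the answers. The four coordinates of $2a+b$ are $2s_1+s_2$, $d_1-s_3$, $d_2+2s_3$ and $d_3$. The rate is $4/6$, the same as the rate $16/24$ obtained in~\cite{KS}.
\end{example}

\begin{table}[ht]
\caption{The answers in Example~1.}
\label{tab:example}
\centering
\begin{tabular}{|c|c|c|}
\hline
Server 1 & Server 2 & Difference\\
\hline
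$a_0+2a_1+a_2$ & $s_1=a_0$ & $d_1=2a_1+a_2$\\
$b_0+2b_1+b_2$ & $s_2=b_0$ & $d_2=2b_1+b_2$\\
$a_2+2a_3-b_1+b_3$ & $s_3=a_2-b_1$ & $d_3=2a_3+b_3$\\
\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:protocol}
For $q\ge K$, the Contraction protocol satisfies the recoverability and privacy conditions, and its rate is $\Phi(1/N,r)$.
\end{lemma}

\begin{proof}
\emph{Recoverability.} For any word $w$, apply~\eqref{eq:product} with $c=c_j$ and $y=(GX_j)_w$, and sum over $j$. By~\eqref{eq:demand},
\[
(GZ)_w=\iota A_{N,w}+\sum_{j=1}^Kc_j\wedge\iota\big((GX_j)_w\big).
\]
If $w=\varepsilon$, the last sum is zero. If $w=un$, then $\iota((GX_j)_{un})=(G_nX_j)_u-(GX_j)_u$ by Step~2, so the sum is $A_{n,u}-A_{N,u}$. This proves~\eqref{eq:decode}.

\emph{Privacy.} Condition on $\bW=\W$, which fixes $p$ and the maps $T_n$. The $v_j$ are independent and uniform on $\F_q^\times$, so $(\alpha_1,\dots,\alpha_K)$ is uniform on $(\F_q^\times)^K$. Each $T_n$ lowers word length, so it is nilpotent and $\id+T_n$ is invertible. Hence every $G_n$ is, like $G$, a uniform isomorphism independent of $(\alpha_1,\dots,\alpha_K)$. The distribution of $\mbf Q_n$ is therefore the same for all $\W$.

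\emph{Rate.} The number of field symbols in each answer is
\[
\sum_{k=0}^{r-1}(N-1)^k\binom r{k+1}=1+N+\dots+N^{r-1},
\]
since both sides equal $(N^r-1)/(N-1)$ if $N>1$, and $r$ if $N=1$. So the rate is at least $N^r/(N+\dots+N^r)=\Phi(1/N,r)$, and Theorem~\ref{thm:bound} gives equality. This proves the lemma and Theorem~\ref{thm:capacity}.
\end{proof}

\begin{remark}
The same argument proves the achievability part of~\cite[Theorem~1]{SJ-PC} over every finite field. In place of Step~1, take $r=K$, let $c_1,\dots,c_K$ be the standard basis, and let $\varphi(c_j)$ be the coefficient of $X_j$ in an arbitrary desired combination. Steps~2--4 recover that combination at rate $\Phi(1/N,K)$, and each $G_n$ is uniform for every $\varphi$. The message length is $N^K$, however many candidate combinations there are.
\end{remark}

\end{document}
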